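# The Price of Timely Model Rewards in Federated Gaussian Learning with Unverifiable Contributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Training-time model rewards pay federated clients with good models while they are still contributing. If the server cannot verify contributions, a client can use its reward to fake further data. We determine what this costs in Gaussian learning problems with any Gaussian prior, $N$ identical clients, cost $c$ per sample and no money. Let $L(m)$ be the learning curve. Call a mechanism $K$-timely if every client always holds a model that is as good, in distribution, as a trained model whose expected loss is within a factor $K$ of the pooled model's. For fixed $K\ge2$, the best equilibrium cost per client is, up to constant factors,

$$\min_{m\ge0}\Big\{L(m)+\frac{cm}{N}+\Big(\frac{c^2m}{NK^2}\Big)^{1/3}\Big\}.$$

The dependence on $K$ is tight up to a logarithm. The first two terms are a central planner's cost, and the third is the price of timeliness.

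The lower bound covers all interactive mechanisms. The matching mechanism assumes that data are collected at a bounded rate. Honesty is an exact equilibrium of it when clients fix their sample sizes in advance. When they sample adaptively, no deviation gains more than an $\varepsilon$ fraction of the client's data cost, at the expense of a factor $O(\log(1/\varepsilon))$. For fixed $K$ and $d$ isotropic parameters, timeliness multiplies the cost by $\Theta(1+(N/d)^{1/4})$. On a learning curve $m^{-\alpha}$, it slows the gain from collaboration from $N^{-\alpha/(1+\alpha)}$ to $N^{-\alpha/(1+3\alpha)}$.

## 1 Introduction

Federated learning (FL) depends on clients that pay for their own data. Wu et al. (2024) argue that these clients should be rewarded with models rather than money, and during training rather than after it. Their algorithm, IAFL, takes a measurement of each client's contribution and releases a corresponding share of the other clients' updates in every round. Detecting unfaithful updates is left to the measurement.

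Rewarding and measuring are not separate problems, however. A client that has been paid with a good model can draw synthetic data from it and compute updates on those data. The better the reward, the closer the fake updates are to real ones. This raises the central question: *how much collaboration can be sustained when rewards must be timely and contributions cannot be verified?*

Either difficulty is mild alone. With verifiable contributions, timely rewards attain the planner's optimum (Proposition 1). With unverifiable contributions and a single reward at the end, Chen et al. (2023) come within a factor 2 of the optimum for normal mean estimation. We show that the two difficulties together cost a factor that grows polynomially with the number of clients. No contribution measure avoids this cost.

A designer can respond by letting rewards lag behind the pooled model. *What does a given lag buy, and how should it be used?* We answer with one formula in the learning curve, valid for every prior covariance. The mechanism that attains it releases updates immediately up to a quota. It then awards the remaining updates by a lottery whose odds depend on a direction test. When a long lag is allowed, it assigns the work to a small subset of the clients.

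In summary, we formulate timeliness as a constraint on a dynamic game (Section 3), construct an audited reward mechanism (Section 4), and prove nearly matching bounds for Gaussian problems with identical clients (Section 5).

## 2 Related works

**Training-time model rewards.** Xu et al. (2021), Kong et al. (2022), Wu et al. (2024) and Tastan et al. (2025) differentiate the models that clients receive during training. Karimireddy et al. (2022) design model rewards that maximize contributions when the contributions are observable. These works do not analyze a client that fabricates data from its own reward. We take the goal of timeliness and the reward lottery from Wu et al. (2024).

**Unverifiable contributions.** The closest work is Chen et al. (2023). They allow arbitrary fabrication, including sampling from a fitted model, in a one-round game with minimax risk. Their mechanism returns a test set intact and degrades the remaining data. We borrow this split, which keeps posteriors Gaussian. Clinton et al. (2024) treat heterogeneous costs and prove an $\Omega(\sqrt N)$ worst-case price of stability in that setting. Our lower bound holds for identical clients and is caused by timing. Clinton et al. (2025) give one-round truthful tests for general distributions. Dorner et al. (2023) and Chakarov et al. (2024) use payments to deter manipulated updates during optimization. Fraboni et al. (2021) study disguised free riders. To our knowledge, no earlier work bounds the welfare of timely, money-free mechanisms against fabrication.

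**Scoring rules and moral hazard.** Testing a report against peers' reports is the idea of peer prediction (Miller et al., 2005). Our audit is a smoothed bet on a direction, inspired by the V-shaped bounded scoring rules of Hartline et al. (2020). Li & Libgober (2023) study scoring rules for sequential learning. In repeated games, delaying information can improve incentives (Abreu et al., 1991), and a statistical divergence limits the incentives that monitoring can provide (Sugaya & Wolitzky, 2023). In our setting the reward determines both the quality of monitoring and the size of the remaining stake.

## 3 Notations and backgrounds

An unknown $\theta^*\in\mathbb R^d$ has independent prior coordinates $\theta^*_j\sim\mathcal N(0,1/\mu_j)$, where $0<\mu_1\le\dots\le\mu_d$. Every nondegenerate Gaussian prior has this form after a translation and rotation. Samples are drawn from $\mathcal N(\theta^*,I)$, and a model $\theta$ has excess loss $\|\theta-\theta^*\|^2$.

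A *batch* of size $p\ge0$ is a sample sum $Z\sim\mathcal N(p\theta^*,pI)$. It carries the same information as a minibatch gradient of the squared loss. As in Wu et al. (2024), contributions are real numbers. The loss of the posterior mean based on $m$ samples is distributed as

$$\mathcal E(m)=\sum_j\frac{\zeta_j^2}{\mu_j+m},\qquad\text{with mean}\qquad L(m)=\sum_j\frac1{\mu_j+m},$$

where the $\zeta_j$ are independent standard normals. We write $d_0=\sum_j\mu_1/\mu_j\ge1$ for the effective rank of the prior.

There are $N\ge2$ clients, and each pays $c>0$ per sample. We assume throughout that $|L'(0)|>c$, so a lone client would collect some data. Its optimal sample size $m_1$ solves $|L'(m_1)|=c$.

**Game-theoretic formulation.** A mechanism fixes a number of rounds $T$ and their lengths $\tau_1,\dots,\tau_T$. A client can collect at most one sample per unit of time. In round $t$, client $i$ privately chooses $p_{i,t}\in[0,\tau_t]$, observes a fresh batch of that size, and sends an arbitrary message. Before the first round and after every round, the server sends each client an arbitrary private message.

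Everyone may randomize and use all of their past information. The server sees only messages. At the end, client $i$ outputs any model $\theta_i$ and bears the cost

$$J_i=\mathbb E\|\theta_i-\theta^*\|^2+cP_i,\qquad P_i=\mathbb E\sum_tp_{i,t}.$$

Let $J=\frac1N\sum_iJ_i$. Let $M_t$ be the expected number of samples collected by all clients in rounds $1,\dots,t$.

**Definition 1 (Equilibrium).** *A strategy profile is an $\varepsilon$-equilibrium if no client $i$ can lower its cost by more than $\varepsilon cP_i$ through a unilateral deviation. It is a planned equilibrium if its sample sizes are deterministic and no unilateral deviation with deterministic sample sizes lowers the deviator's cost at all.*

Messages and final models are unrestricted in both notions. The case $\varepsilon=0$ is Nash equilibrium. Planned equilibrium follows Chen et al. (2023), where the sample size is chosen before any data are seen.

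**Definition 2 (Timeliness).** *Let $K\ge1$. A mechanism with a strategy profile is $K$-timely if the following holds for every client $i$ and round $t$. From its information at the start of round $t$, client $i$ can compute a model whose loss is stochastically dominated by $\mathcal E(h)$, for some number $h\ge0$ with $L(h)\le KL(M_t)$.*

For example, on a deterministic schedule, sharing all batches after each round is 2-timely if the first round is small and the pool at most doubles per round. The value $K=\infty$ imposes no constraint and includes post-training rewards.

Our bounds are stated in terms of

$$\Phi_K=\min_{m\ge0}\Big\{L(m)+\frac{cm}N+\Big(\frac{c^2m}{NK^2}\Big)^{1/3}\Big\}.\tag{1}$$

In particular, $\Phi_\infty$ is the cost per client of a planner who ignores incentives.

## 4 Timely rewards with a final audit

### 4.1 Incentive mechanism

Timeliness costs nothing if the server can see the data.

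**Proposition 1.** *If the server observes all batches and their sizes, then for every $K>1$ there is a $K$-timely Nash equilibrium with $J=\Phi_\infty$.*

See Appendix A for the proof. The following heuristic explains the third term of (1) and guides our design.

Suppose a worker holds a model of loss $B$. Then $p$ synthetic samples are within KL divergence about $pB$ of real ones, so a test detects them with advantage about $\sqrt{pB}$. The server can withhold an improvement of at most $B$. Real work therefore requires $cp\lesssim B\sqrt{pB}$, that is, $p\lesssim B^3/c^2$.

A test this weak often punishes honest workers, so each worker suffers an expected loss of order $B$. An average cost $J$ then permits about $NJ/B$ workers. Timeliness gives $B\lesssim KJ$, so the workers supply $m\lesssim NK^2J^3/c^2$ samples.

### 4.2 Implementation of the mechanism

The mechanism names $n\ge2$ *workers* and asks each for $p$ samples in total. Its other parameters are a quota $h$, a test size $g$ with $h+g<(n-1)p$, and a smoothing level $\beta\in(0,1]$. Their values are set in Appendix C.

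The round lengths are $\tau_t=x_t-x_{t-1}$, for a grid $0=x_0<\dots<x_T=p$ satisfying

$$nx_1\le\mu_1,\qquad x_t\le2x_{t-1}\quad(t\ge2).\tag{2}$$

The grid contains $h/(n-1)$ and $(h+g)/(n-1)$. For each worker, the other workers' reports therefore split, in time order, into a *released part* of size $h$, a *test part* of size $g$, and a remaining *prize*. Sending a sum of batches is equivalent to sending the posterior mean fitted to them, so all rewards can be delivered as models.

**The audit.** Fix a worker. Let $R$ be the sum of its released part and $Y$ the sample mean of its test part. If the worker has $x$ samples of its own with sum $Z_x$, define

$$a_j(x)=\frac{R_j+Z_{x,j}}{\mu_j+h+x},\qquad \sigma_j^2(x)=\frac1{\mu_j+h+x}+\frac1g,\qquad w_j(x)=\frac{a_j(x)-a_j(0)}{\sigma_j(x)}.\tag{3}$$

Thus $w(x)$ is the worker's standardized update to the released model $a(0)$. The server computes $\hat w$ from (3) with $x=p$, using the sum of the worker's reports in place of $Z_p$. Let $\psi(r)=\Pr(|\zeta_1|\le r)$, and set

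$$S=\operatorname{sign}\sum_j\hat w_j\frac{Y_j-a_j(0)}{\sigma_j(p)},\qquad q=\frac12+\frac{\beta^2+\psi(\|\hat w\|)S}{4\sqrt{\beta^2+\psi(\|\hat w\|)^2}}.\tag{4}$$

The sign $S$ records whether the worker's update has positive cosine with the held-out update. By Cauchy–Schwarz, $|q-\frac12|\le\sqrt2/4$, so $q$ is a probability.

> **Algorithm 1: Timely rewards with a final audit**
>
> 1. For $t=1,\dots,T$:
>    - Ask each worker to collect and report a batch of size $\tau_t$.
>    - Forward all workers' reports to the non-workers.
>    - If $(n-1)x_t\le h$, forward to each worker the other workers' reports.
> 2. After round $T$, for each worker:
>    - Send its test part.
>    - With the probability $q$ in (4), also send its prize.

Under *honest play*, workers collect and report as asked, non-workers collect nothing, and everyone outputs their posterior mean.

## 5 Theoretical analysis

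### 5.1 Performance guarantee and its optimality

**Theorem 1 (Lower bound).** *Let $K\ge1$ and $\tilde K=K(1+\ln K/d_0)$. In any mechanism, every $K$-timely $\varepsilon$-equilibrium with $0\le\varepsilon\le1/4$, and every $K$-timely planned equilibrium, satisfies*

$$J\ge\Phi_{\tilde K}/391.$$

*This remains true without the bound on the collection rate.*

Appendix B contains the proof, which uses a single deviation. Halfway through the data collection, a client stops buying data and runs its equilibrium strategy on samples drawn from the model it holds. The theorem therefore applies to every contribution measure computed from messages, including cosine scores, Shapley values and reputations.

**Theorem 2 (Upper bound).** *Let $2\le K\le\infty$ and $0<\varepsilon\le1/4$. There is a mechanism, either Algorithm 1 or plain sharing of all reports, in which honest play is $K$-timely, is a planned equilibrium, is an $\varepsilon$-equilibrium, and satisfies*

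$$J\le5\cdot2^{26}\big(2+3\ln(1/\varepsilon)\big)\,\Phi_K.$$

*Moreover, no client's cost exceeds the standalone optimum $L(m_1)+cm_1$.*

Appendix C contains the proof. The main difficulty is that a worker can inspect its data and stop once they look persuasive. We show that, outside an event of probability $\varepsilon$, further sampling improves its lottery by more than it costs.

Since $\Phi_K\le(\tilde K/K)^{2/3}\Phi_{\tilde K}$, for fixed $\varepsilon$ the two theorems differ by a factor $O((1+\ln K/d_0)^{2/3})$. For fixed $K$, this is a constant independent of $N$, $c$, $d$ and the prior.

### 5.2 The price of timeliness

Let $J_K^*$ be the infimum of $J$ over all mechanisms and their $K$-timely planned equilibria. The next result also holds for $\varepsilon$-equilibria with any fixed $\varepsilon\in(0,1/4]$.

**Corollary 1.** *Let $K\ge2$.*

*(a) For every prior, $J_K^*=O(\Phi_\infty)$ whenever $K\ge\sqrt c/\Phi_\infty$.*

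*(b) If $\mu_1=\dots=\mu_d$, and $K$ is fixed or $K\le e^d$, then*

$$\frac{J_K^*}{\Phi_\infty}=\Theta\Big(1+\Big(\frac N{dK^2}\Big)^{1/4}\Big).$$

*(c) Fix $K$ and $\alpha\in(0,1)$. If $\mu_j=j^{1/(1-\alpha)}$, $c\le1$ and $\mu_d\ge N/c$, then*

$$\Phi_\infty=\Theta\big((c/N)^{\frac\alpha{1+\alpha}}\big),\qquad J_K^*=\Theta\big((c/N)^{\frac\alpha{1+\alpha}}+(c^2/N)^{\frac\alpha{1+3\alpha}}\big).$$

The calculation is in Appendix D. By (b), rewards with a constant lag are efficient up to a constant exactly when $N=O(d)$. By (c), timeliness changes the scaling law of collaboration. For $\alpha=1/2$ and fixed $c$, the cost falls as $N^{-1/5}$ instead of $N^{-1/3}$.

**Remark 1 (Why timeliness is required in distribution).** Take the mechanism of Theorem 2 for $K=\infty$, and select its workers by a public lottery. Averaged over the lottery, each client's model at the start of round $t$ has expected loss at most $5L(M_t)$ (Appendix C.1, Step 3). A guarantee on this average thus costs only a constant factor. It achieves this by making the clients who do the work wait for their rewards, which Definition 2 rules out.

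## 6 Conclusion & discussion

A model paid during training makes fake data more convincing and leaves the server less to withhold. For Gaussian problems, the combined effect adds one cube-root term to the planner's objective. A quota followed by a single audit attains the resulting optimum, up to a constant for any fixed lag $K\ge2$.

The results have several limits. They concern identical clients, a known Gaussian prior, unilateral deviations and the best equilibrium. The constants are large and have not been optimized. The audit reads only the sum of a worker's reports, so the worker is indifferent to how that sum is split across rounds. All clients work when $K=2$, but for larger $K$ there may be non-workers, who fare better than workers unless roles are drawn by lot. We leave open the logarithm in $K$, and whether an exact Nash equilibrium with adaptive sampling attains (1).

## A Preliminaries and proof of Proposition 1

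**Fact 1.** The function $L$ is decreasing and convex, and tends to zero. Directly from its formula,

$$L(m/2)\le2L(m),\qquad m|L'(m)|\le L(m),\qquad |L'(m)|\le L(m)^2.$$

Hence $cm_1\le L(m_1)$ and $c\le L(m_1)^2$. Also, $L$ is $c$-Lipschitz on $[m_1,\infty)$. Since $L(0)\le2L(\mu_1)$, every grid satisfying (2) has $L(nx_{t-1})\le2L(nx_t)$ for all $t\ge1$.

**Fact 2.** Suppose that batches are observed in sequence, each size being determined by earlier observations and independent random seeds. Let $m$ be their realized total size and $Z$ their sum. Given the seeds, the likelihood of $\theta$ is proportional to $\exp(\langle\theta,Z\rangle-m\|\theta\|^2/2)$. The posterior is therefore Gaussian with variances $1/(\mu_j+m)$. Every model computed from this information has expected loss at least $\mathbb EL(m)$, and the posterior mean attains it.

**Fact 3.** For nonnegative $v_j$ and $x\ge0$, Lemma 1 of Laurent & Massart (2000) gives

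$$\Pr\Big(\sum_jv_j\zeta_j^2>\|v\|_1+2\|v\|_2\sqrt x+2\|v\|_\infty x\Big)\le e^{-x}.$$

Since $2\|v\|_2\sqrt x\le\|v\|_1+\|v\|_\infty x$, the threshold may be replaced by $2\|v\|_1+3\|v\|_\infty x$.

*Proof of Proposition 1.* Let $m^*$ attain $\Phi_\infty$, and ask each client for $m^*/N$ samples. Use a grid fine enough that $L(Nx_{t-1})\le KL(Nx_t)$ for all $t$. After each round, share that round's batches with exactly those clients that have supplied every requested sample so far. Compliance is $K$-timely and costs $\Phi_\infty$. A deviator that collects a possibly random total $\xi$ sees at most $N\xi$ samples. By Fact 2, its cost is at least $\mathbb E[L(N\xi)+c\xi]\ge\Phi_\infty$. □

## B Proof of the lower bound

**Lemma B.1 (Forgery).** *Fix a strategy profile, a client and a round $t_0$. Suppose the client can compute a model $\hat\theta$ at the start of that round, and that $X=\|\hat\theta-\theta^*\|^2$ has a finite third moment. Let $V_0$ be its expected final loss, and let $P^+$ be its expected number of samples from round $t_0$ on. For $b>0$, put $\delta=16\,\mathbb E(X-b)_+^3/b^2$.*

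*The client has a deviation that is unchanged before round $t_0$, collects nothing from that round on, and has expected final loss $V_1$ satisfying*

$$\sqrt{V_1+\delta}\le\sqrt{V_0+\delta}+\pi b\sqrt{2P^+}.$$

### B.1 Proof of Theorem 1

We may assume $J<\infty$. Let $M=M_T$. Applying Fact 2 to all batches and all seeds, and then Jensen's inequality, gives

$$J\ge L(M)+cM/N.\tag{5}$$

This proves the theorem if $M=0$ or $K=\infty$, so assume otherwise.

**Step 1: The model held halfway.** Let $t_0$ be the first round with $M_{t_0}\ge M/2$. Let $P_i^+$ be client $i$'s expected number of samples from round $t_0$ on. Then $M/2\le\sum_iP_i^+\le M$.

Put $B=2KL(M)$. By timeliness, at the start of round $t_0$ each client holds a model whose loss $X$ is dominated by some $\mathcal E(h)$ with $L(h)\le KL(M/2)\le B$. Moreover,

$$(\mu_1+h)L(h)=\sum_j\frac{\mu_1+h}{\mu_j+h}\ge d_0,$$

so the largest weight in $\mathcal E(h)$ is at most $B/d_0$.

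Set $b=B(2+3\ln K/d_0)$. Fact 3 and $d_0\ge1$ give $\Pr(X>b+y)\le K^{-1}e^{-y/(3B)}$ for $y\ge0$. Integrating against $3y^2$ gives $\mathbb E(X-b)_+^3\le162B^3/K$. Using $b\ge2B$ and (5), we obtain

$$\delta\le648B/K\le1296J,\qquad b\le6\tilde KL(M)\le6\tilde KJ.\tag{6}$$

**Step 2: The equilibrium inequality.** The deviation of Lemma B.1 saves client $i$ the amount $cP_i^+$. Its sample sizes are deterministic whenever the original ones are. Under either equilibrium notion, therefore,

$$cP_i^+-\tfrac14cP_i\le V_{1,i}-V_{0,i}\le2\pi b\sqrt{2P_i^+(V_{0,i}+1296J)}+2\pi^2b^2P_i^+.$$

Average over $i$, apply Cauchy–Schwarz, and use $\frac1N\sum_iV_{0,i}\le J$:

$$\frac{cM}{4N}\le2\pi b\sqrt{2594\,JM/N}+2\pi^2b^2M/N.$$

**Step 3: Concluding the proof.** Put $z=c^2M/N$. Multiplying by $4c$ and using $cM/N\le J$ yields

$$z\le1281\,b\sqrt{zJ}+79\,b^2J.$$

Hence $\sqrt z\le1282\,b\sqrt J$. By (6), $z\le7692^2\tilde K^2J^3$, so $(z/\tilde K^2)^{1/3}\le390J$. Evaluating (1) at $m=M$ and using (5) gives $\Phi_{\tilde K}\le391J$. The round lengths were never used. □

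### B.2 Deferred proof of Lemma B.1

**Step 1: The deviation.** From round $t_0$ on, whenever its strategy calls for a batch of size $p$, the client draws a free synthetic batch from $\mathcal N(p\hat\theta,pI)$. It then continues as though the batch were real.

Consider the record consisting of $\theta^*$, the seeds of the server and of the original strategies, all batches with their nominal sizes, and all messages. Let $\mathbb P_0$ be its law under the original profile, and $\mathbb P_1$ its law under the deviation. Let $\mathcal G$ be generated by the client's part of the record. Let $\mathcal H$ be generated by $\theta^*$, the seeds, and the play before round $t_0$.

The two laws agree on $\mathcal H$, and $X$ is $\mathcal H$-measurable. Afterwards their transition kernels differ only at the client's batches, where a batch of size $p$ contributes KL divergence $pX/2$. By the chain rule,

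$$\mathrm{KL}\big(\mathbb P_0(\cdot\mid\mathcal H)\,\|\,\mathbb P_1(\cdot\mid\mathcal H)\big)=\frac X2\,\mathbb E_0\Big[\sum_{t\ge t_0}p_{i,t}\Bigm|\mathcal H\Big].$$

Let $f_0,f_1$ be the densities with respect to $\nu=(\mathbb P_0+\mathbb P_1)/2$. Because the laws agree on $\mathcal H$, these are also the conditional densities given $\mathcal H$. Squared Hellinger distance is at most KL divergence. Apply this conditionally, divide by $X$, and integrate:

$$\int\frac{(\sqrt{f_1}-\sqrt{f_0})^2}{X}\,d\nu\le\frac{P^+}2.$$

On $\{X=0\}$ the densities agree, and the integrand is read as zero.

For $0<s<1$, let $\mathbb P_s$ have density $f_s=(1-s)f_0+sf_1$. Cauchy–Schwarz gives $(\sqrt{f_0}+\sqrt{f_1})^2\le f_s/(s(1-s))$. Hence

$$\int\frac{(f_1-f_0)^2}{f_sX}\,d\nu\le\frac{P^+}{2s(1-s)}.\tag{7}$$

**Step 2: The held model limits the final loss.** Define

$$\ell_s=\big\|\mathbb E_s[\theta^*\mid\mathcal G]-\theta^*\big\|^2,\qquad V(s)=\mathbb E_s\ell_s,\qquad \bar X=\mathbb E_s[X\mid\mathcal G],\qquad U=\max(X,\bar X).$$

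Since $\hat\theta$ is $\mathcal G$-measurable, Jensen's inequality gives $\|\mathbb E_s[\theta^*\mid\mathcal G]-\hat\theta\|^2\le\bar X$. Thus $\ell_s\le2X+2\bar X\le4U$.

If $U\le2b$, then $\ell_s^2X\le4U^2\ell_s\le16b^2\ell_s$. If $U>2b$, then $\ell_s^2X\le16U^3\le128(U-b)_+^3$. Conditional Jensen gives $\mathbb E_s(U-b)_+^3\le2\,\mathbb E(X-b)_+^3$, as the law of $X$ does not depend on $s$. Therefore

$$\mathbb E_s[\ell_s^2X]\le16b^2\big(V(s)+\delta\big).\tag{8}$$

**Step 3: Interpolation.** The value $V(s)$ is the infimum of $\mathbb E_s\|a-\theta^*\|^2$ over bounded $\mathcal G$-measurable $a$. As a nonnegative infimum of finite affine functions on $[0,1]$, it is concave and upper semicontinuous. It is thus continuous on $[0,1]$ and locally Lipschitz in the interior.

For $0<s<1$, the affine function $s'\mapsto\mathbb E_{s'}\ell_s$ lies above $V$ and touches it at $s$. Wherever $V$ is differentiable, Cauchy–Schwarz with (7) and (8) gives

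$$V'(s)=\int\ell_s(f_1-f_0)\,d\nu\le4b\sqrt{V(s)+\delta}\,\sqrt{\frac{P^+}{2s(1-s)}}.$$

The derivative of $\sqrt{V+\delta}$ is therefore at most $b\sqrt{2P^+}/\sqrt{s(1-s)}$, whose integral over $(0,1)$ is $\pi b\sqrt{2P^+}$. Finally, $V(0)\le V_0$, and the deviator attains $V_1=V(1)$ by outputting $\mathbb E_1[\theta^*\mid\mathcal G]$. □

## C Proof of the upper bound

### C.1 Proof of Theorem 2

Put

$$\lambda=2+3\ln(1/\varepsilon),\qquad A=2^{26}\lambda,\qquad C=A\Phi_K.$$

We must achieve $J\le5C$.

**Step 1: The case $L(m_1)\le2C$.** Let all $n=N$ clients collect $p=m_1/N$ samples on a grid satisfying (2), and share all reports after each round. This is 2-timely by Fact 1.

By Fact 2, a deviator that collects a total $\xi\le p$ has cost at least $\mathbb E[L(m_1-p+\xi)+c\xi]$. Since $|L'|\ge c$ on $[0,m_1]$, this is at least the honest cost $L(m_1)+cp$. Honest play is thus a Nash equilibrium, and each client's cost is at most $L(m_1)+cm_1\le2L(m_1)\le4C$.

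From now on, assume $L(m_1)>2C$.

**Step 2: Parameters of Algorithm 1.** Define $M>m_1$ by $L(M)=C$, and set

$$B=\min\{KC,L(m_1)\},\qquad n=\lceil2NC/B\rceil,\qquad p=M/n.$$

We have $B\ge2C$. Also $B\le\min_m\{L(m)+cm\}\le N\Phi_\infty\le NC$. It follows that $2\le n\le N$ and $n\le3NC/B$.

A minimizer $m$ of (1) has $L(m)\le C$, so $M\le m$. Consequently $cM/N\le C/A$ and, for finite $K$, $c^2M/N\le K^2C^3/A^3$. Since $p\le MB/(2NC)$, we obtain

$$cp\le\frac B{2A},\qquad c^2p\le\frac{B^3}{2A}.\tag{9}$$

If $B=KC$, the second inequality follows from the bound on $c^2M/N$. If $B=L(m_1)$, it follows from the first inequality and $c\le B^2$.

Define $h_0\ge m_1$ by $L(h_0)=B$, and set

$$h=h_0+p,\qquad \Delta=\min\Big\{\frac B8,\frac1{\lambda p}\Big\},\qquad \beta=\sqrt{\lambda p\Delta}\le1.$$

Choose $g>0$ with $L(h)-L(h+g)=\Delta$. This is possible because $L(h)\ge B-cp>\Delta$. The Lipschitz bound of Fact 1 and (9) give

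$$L(h+g+p)\ge B-2cp-B/8\ge3B/4.$$

As $L(M)=C\le B/2$, we have $h+g+p<M$, which is the required condition $h+g<(n-1)p$. The value of the prize to an honest worker is

$$D:=L(h+g+p)-L(M)\ge B/4.\tag{10}$$

Finally, (9) gives

$$\frac\Delta\beta=\min\Big\{\sqrt{\frac B{8\lambda p}},\frac1{\lambda p}\Big\}\ge\frac cB\min\Big\{\sqrt{\frac A{4\lambda}},\frac{2A}\lambda\Big\}=\frac{4096\,c}B.\tag{11}$$

**Step 3: Timeliness and cost.** Under honest play, $M_t=nx_t$. At the start of round $t$, each client holds a deterministic number of real samples. There are two cases:

- It holds all $nx_{t-1}$ samples, and $L(nx_{t-1})\le2L(M_t)$.
- It is a worker holding at least $h$ samples, and $L(h)\le B\le KL(M)\le KL(M_t)$.

Honest play is therefore $K$-timely. Workers have expected final loss at most $B$, and non-workers have expected final loss $C$. Hence

$$J\le C+nB/N+cM/N\le5C.$$

If workers are chosen uniformly at random, the expected loss of a client's held model is at most $2L(M_t)+nB/N\le5L(M_t)$. This is the bound used in Remark 1.

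**Step 4: Reducing deviations to stopping times.** A non-worker's messages are ignored. If it collects $\xi$ samples, its cost is at least $\mathbb E[L(M+\xi)+c\xi]\ge L(M)$, since $M\ge m_1$. It has no profitable deviation.

Fix a worker with an arbitrary strategy, and let everyone else be honest. The others' reports do not depend on its behavior. Realize its batches as successive increments of $Z_x=x\theta^*+W_x$ for $0\le x\le p$, where $W$ is an independent standard Brownian motion.

Let $\mathcal F_x$ be the usual augmentation of the filtration generated by its seed, its entire released part, and $(Z_{x'})_{x'\le x}$. Each batch size is chosen from information already seen. Its total sample size $\xi\le p$ is therefore a stopping time. Its reports are $\mathcal F_\xi$-measurable, because it sees the test part only after its last report.

Condition on $\mathcal F_\xi$, the test part, the lottery outcome, and the prize if it is won. The lottery depends only on the first two and on independent randomness. The posterior is thus Gaussian, based on $M-p+\xi$ samples after a win and on $h+g+\xi$ samples otherwise. By convexity, $L(h+g+x)-L(M-p+x)$ decreases in $x$, so it is at least $D$ for $x\le p$. The worker's cost is therefore at least

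$$L(M)+\mathbb E\big[c\xi+(1-q)D\big],\tag{12}$$

with equality under honest play.

**Lemma C.1 (Audit).** *Let $G(w)=\frac12+\frac14\sqrt{\beta^2+\psi(\|w\|)^2}$.*

*(a) $\mathbb E[q\mid\mathcal F_\xi]\le G(w(\xi))$, with equality under honest play.*

*(b) There is an adapted process $\Gamma_x\ge0$ such that $G(w(x))-\int_0^x\Gamma_{x'}\,dx'$ is a martingale, and $\Gamma_x\ge\Delta/(400\beta)$ whenever $\|w(x)\|\le\beta$.*

*(c) $\Pr(\|w(x)\|>\beta)\le\varepsilon$ for each $x\in[0,p]$.*

**Step 5: Concluding the proof.** By (10), (11) and part (b), $D\Gamma_x\ge2c$ whenever $\|w(x)\|\le\beta$. By (12), part (a) and optional stopping, the gain from deviating is at most

$$\begin{aligned}
&\mathbb E\Big[c(p-\xi)-D\big(G(w(p))-G(w(\xi))\big)\Big]\\
&\quad=\mathbb E\int_\xi^p(c-D\Gamma_x)\,dx\\
&\quad\le c\int_0^p\mathbb E\Big[\mathbf 1\{\xi\le x\}\big(1-2\cdot\mathbf 1\{\|w(x)\|\le\beta\}\big)\Big]dx.
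\end{aligned}$$

The last expectation is at most $\Pr(\|w(x)\|>\beta)\le\varepsilon$. The gain is thus at most $\varepsilon cp$, so honest play is an $\varepsilon$-equilibrium.

If $\xi$ is deterministic, that expectation is at most $\mathbf 1\{\xi\le x\}(2\varepsilon-1)\le0$. Honest play is therefore also a planned equilibrium.

Comparing with $\xi=0$ shows that a worker's cost is at most $L(h)\le L(m_1)$. A non-worker's cost is $C\le L(m_1)$. Neither exceeds the standalone optimum. □

### C.2 Deferred proof of Lemma C.1

**(a)** Given $\mathcal F_\xi$, the test mean $Y$ has independent Gaussian coordinates with means $a_j(\xi)$ and variances $\sigma_j^2(\xi)$. Whatever the reports, $S=\operatorname{sign}\langle v,Y-a(0)\rangle$ for an $\mathcal F_\xi$-measurable vector $v$.

Put $\tilde v_j=\sigma_j(\xi)v_j$. The inner product is conditionally Gaussian with mean $\langle\tilde v,w(\xi)\rangle$ and variance $\|\tilde v\|^2$. Hence $e:=\mathbb E[S\mid\mathcal F_\xi]$ satisfies $|e|\le\psi(\|w(\xi)\|)$, where we take $\operatorname{sign}0=0$.

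Writing $\hat\psi=\psi(\|\hat w\|)$, Cauchy–Schwarz gives

$$\frac{\beta^2+\hat\psi e}{\sqrt{\beta^2+\hat\psi^2}}\le\sqrt{\beta^2+e^2}\le\sqrt{\beta^2+\psi(\|w(\xi)\|)^2}.$$

Under honest play, $\xi=p$ and $\tilde v=\hat w=w(p)$. Then $e=\hat\psi=\psi(\|w(p)\|)$, and both inequalities are equalities.

**(b)** Put $y_j=\mu_j+h+x$. The innovation process $\tilde W_x=Z_x-\int_0^xa(x')\,dx'$ is a standard $\mathcal F_x$-Brownian motion, and (3) gives $da_j=d\tilde W_j/y_j$. Define

$$\kappa_j(x)=-\frac d{dx}\ln\sigma_j^2(x)=\frac1{y_j^2\sigma_j^2(x)}=\frac g{y_j(y_j+g)}.$$

Then $dw_j=\sqrt{\kappa_j}\,d\tilde W_j+\frac12\kappa_jw_j\,dx$. The generator of $w$ is

$$\mathcal A=\tfrac12\sum_j\kappa_j(\partial_j^2+w_j\partial_j).$$

Let $k=\sum_j\kappa_j(x)$. We have $\sum_j\kappa_j(0)=L(h)-L(h+g)=\Delta$. Since $x\le p\le h$, each $\kappa_j(x)\ge\kappa_j(0)/4$. Thus $k\ge\Delta/4$.

The function $\psi$ is odd and analytic, so $\psi(\|w\|)^2$ is smooth, including at zero. Hence $G$ is smooth, and its gradient is bounded. Itô's formula gives the claimed martingale with $\Gamma_x=\mathcal AG(w(x))$.

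It remains to bound $\mathcal AG$. Let $r=\|w\|>0$ and $k_w=\sum_j\kappa_jw_j^2/r^2\in[0,k]$, and let $\varphi$ be the standard normal density. Since $\psi'=2\varphi$ and $\psi''=-r\psi'$,

$$\mathcal A\psi(r)=\frac12\Big[\psi''k_w+\psi'\,\frac{k-k_w}r+r\psi'k_w\Big]=\frac{\varphi(r)(k-k_w)}r.$$

The chain rule then yields

$$4\,\mathcal AG=\frac{\psi(r)\varphi(r)(k-k_w)}{r\sqrt{\beta^2+\psi(r)^2}}+\frac{2\beta^2\varphi(r)^2k_w}{(\beta^2+\psi(r)^2)^{3/2}}\ge0.$$

If $r\le\beta\le1$, then $2r\varphi(r)\le\psi(r)\le r\le\beta$ and $\varphi(r)\ge\varphi(1)$. Therefore

$$\mathcal AG\ge\frac{\varphi(1)^2\big(2(k-k_w)+k_w\big)}{4\sqrt2\,\beta}\ge\frac k{100\beta}\ge\frac\Delta{400\beta}.$$

Both bounds extend to $w=0$ by continuity.

**(c)** The vector $w(x)$ is centered Gaussian with independent coordinates. Their variances are

$$\frac{(\mu_j+h)^{-1}-y_j^{-1}}{\sigma_j^2(x)}=\frac{xg}{(\mu_j+h)(y_j+g)}\le p\,\kappa_j(0),$$

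which sum to at most $p\Delta$. Fact 3 gives $\Pr(\|w(x)\|^2>\lambda p\Delta)\le\varepsilon$, and $\lambda p\Delta=\beta^2$. □

## D Proof of Corollary 1

**(a)** At a minimizer $m$ for $\Phi_\infty$, we have $c^2m/(NK^2)\le c\Phi_\infty/K^2\le\Phi_\infty^3$. Hence $\Phi_K\le2\Phi_\infty$, and Theorem 2 applies.

In (b) and (c) we have $\tilde K=O(K)$, so Theorems 1 and 2 give $J_K^*=\Theta(\Phi_K)$. Define $m'$ and $m''$ by

$$L(m')=cm'/N,\qquad L(m'')^3=c^2m''/(NK^2),$$

and put $m_*=\min(m',m'')$. The first term of (1) decreases and the other two increase. Therefore

$$L(m_*)\le\Phi_K\le3L(m_*),\qquad L(m')\le\Phi_\infty\le2L(m').$$

**(b)** Here $L(m)=d/(\mu_1+m)$, and the assumption $|L'(0)|>c$ means $\mu_1<\sqrt{d/c}$. The defining equations give $\mu_1+m'=\Theta(\sqrt{Nd/c})$ and $\mu_1+m''=\Theta((NK^2d^3/c^2)^{1/4})$. Hence $L(m'')/L(m')=\Theta((N/(dK^2))^{1/4})$, which proves the claim.

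**(c)** We have $m_*\le m'\le NL(0)/c=O(\mu_d)$. On this range, comparison of the sum with an integral gives $L(m)=\Theta((1+m)^{-\alpha})$. Consequently $1+m'=\Theta((N/c)^{1/(1+\alpha)})$ and

$$1+m_*=\Theta\Big(\min\big\{(N/c)^{\frac1{1+\alpha}},\,(NK^2/c^2)^{\frac1{1+3\alpha}}\big\}\Big).$$

Substituting these into $L$ gives both rates. □
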